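# Optimal Anchors for Connected Subgraphs of Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex tests for outbreaks and intrusions certify that a subgraph is connected by comparing its Laplacian with that of a star centered at an anchor node. Qian and Saligrama related the constant $\gamma$ in this comparison to the internal conductance $\Phi$, with a proof for lattice rectangles. We determine how far that relation extends. Over subgraphs of the 2-D lattice with at most $K$ nodes, the worst-case $\gamma$ is $\Theta(\Phi/K)$ for a prescribed anchor and $\Theta(\Phi^2/\log(K\Phi))$ for the best anchor. On three stacked lattices even the best anchor gives only $\Theta(\Phi/K)$. Behind these results is a converse to Cauchy interlacing. In every graph excluding a fixed minor, one anchor attains the algebraic connectivity within a factor $O(\log K)$, and $O(k\log K)$ anchors attain any fixed fraction, less than one, of the $(k+1)$-st Laplacian eigenvalue. We construct examples showing that both orders are optimal.

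## 1 Introduction

An outbreak among counties, or an intrusion in a sensor field, raises the observations on a connected set of nodes whose shape is unknown. There are too many such sets to scan directly. Qian and Saligrama [1] replace them by the solutions of a linear matrix inequality (LMI) with two parameters, an anchor node $a$ and a number $\gamma>0$. A larger $\gamma$ gives a tighter relaxation, so one wants the largest $\gamma$ for which the true set remains feasible.

Theorem 4 of [1] sets $\gamma=\Theta(\Phi^2/\log(1/\Phi))$ for subgraphs of the 2-D lattice with internal conductance $\Phi$. Its proof treats a rectangle anchored at a corner. An outbreak need not be rectangular, its anchor need not be well placed, and a county map is not a lattice. We ask which of these restrictions can be removed, and whether the logarithm is necessary.

In this paper we answer these questions up to constant factors. The anchor cannot be arbitrary: a square with a tail, anchored at the tip, requires $\gamma=O(\Phi^3)$. If the anchor may be chosen, the value proved for rectangles holds for every shape in every bounded-degree planar graph, and the logarithm is necessary. The extension fails on three stacked lattices. The logarithm can be removed by using $O(\log K)$ anchors, and that many are needed. Our positive results allow arbitrary weights. In particular, every reversible Markov chain on a planar graph with $K$ nodes has a state that is hit from stationarity within $O(\log K)$ relaxation times on average.

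**Related Work:** Statistical limits for cluster detection are studied in [2], and the relaxation of [1] is developed further in [3]. Our subject is the range of validity of the embedding in [1]; we make no new claim about the risk of its tests. The relevant quantity is the smallest eigenvalue of a grounded Laplacian [4]. The generalized Cheeger inequality [5] gives $\gamma=\Omega(\Phi/K)$ for bounded degree. Planar separators [6] give $O(\sqrt K)$ anchors that attain half the algebraic connectivity, or one anchor that loses a factor $O(\sqrt K)$ (see the proof of Theorem 6). We know of no earlier polylogarithmic bound for all planar graphs. Upper bounds on Laplacian eigenvalues of minor-free graphs, in terms of size and degree, appear in [7, 8, 9]. Logarithmic resistance at typical nodes of bounded-degree planar graphs is established in [10]. That is a lower bound, whereas we need an upper bound at the best node.

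Our proofs borrow several ideas. The duality between flows and metrics, its combination with padded decompositions, and the use of path intersections to force minors are from Biswal, Lee and Rao [7]. We use the decomposition of [11]. Routing a subcubic graph with the local lemma follows Korhonen and Lokshtanov [12]. Lemma 9 is in the spirit of Li and Yau's eigenvalue bound [13], and starts from Gagliardo's argument for the planar Sobolev inequality. We also use the ground-state transform, IMS localization and Maz'ya's truncation [14]. The main new step, Lemma 9, shows that the meeting point of two independent low-energy paths satisfies a two-dimensional Weyl bound in any network.

## 2 Problem Formulation

Let $G=(V,E)$ be a graph and let $S\subseteq V$ induce a connected subgraph $H$ with $K\ge2$ nodes. The Laplacian $L$ of $H$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_K$. Logarithms are natural. Constants, including those denoted by $C$, are absolute unless stated otherwise.

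**Definition 1 (Internal Conductance).** With $\partial U$ the set of edges of $H$ leaving $U$, let
$$\phi(H)=\min_{0<|U|\le K/2}\frac{|\partial U|}{|U|}.$$

For maximum degree $\Delta$, Cheeger's inequality gives $\lambda_2\ge\phi(H)^2/(2\Delta)$; see [7, Theorem 1.1].

**Definition 2 (Anchored Eigenvalue).** For a nonempty set of anchors $Z\subseteq S$, let
$$\gamma(H,Z)=\inf\{f^\top Lf/\|f\|^2:\ f\ne0,\ f|_Z=0\}.$$

This is the smallest eigenvalue of $L$ after the rows and columns in $Z$ are deleted. We abbreviate $\gamma(H,\{a\})$ to $\gamma(H,a)$. If $L_a$ is the Laplacian of the star on $S$ centered at $a$, then $\gamma(H,a)$ is the largest $\gamma$ with $L\succeq\gamma L_a$. Cauchy interlacing gives
$$\gamma(H,Z)\le\lambda_{|Z|+1}\qquad(|Z|<K).\tag{1}$$

### 2.1 Ambient Graphs & Subgraph Classes

Let $\mathcal C(K,\Phi)$ consist of the induced subgraphs of $G$ that have between $2$ and $K$ nodes and internal conductance at least $\Phi$. The table gives the worst-case value of $\gamma(H,a)$ over this class, as established in Theorem 4.

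| Ambient graph | Prescribed anchor | Best anchor |
|---|---|---|
| 2-D lattice $\mathbb Z^2$ | $\Theta(\Phi/K)$ | $\Theta(\Phi^2/\log(K\Phi))$ |
| Three layers $\mathbb Z^2\times\{0,1,2\}$ | $\Theta(\Phi/K)$ | $\Theta(\Phi/K)$ |

Both ambient graphs have quadratic volume growth, but only the first excludes a minor. We write $\mathsf K_h$ for the complete graph on $h\ge5$ nodes and set $\Lambda_h=h^2\log^2h$. Planar graphs are $\mathsf K_5$-minor-free.

## 3 Convex Programming

The relaxation of [1] uses symmetric matrices $M\in[0,1]^{V\times V}$ with $M_{uv}\le M_{uu}$, $M_{aa}=1$ and $M_{vv}\le M_{av}$, subject to
$$L(A\circ M)\succeq\gamma L(M).$$
Here $A$ is the adjacency matrix of $G$, the product is entrywise, and $L(\cdot)$ is the weighted Laplacian. Call $S$ *feasible* for $(a,\gamma)$ if some such $M$ has diagonal $\mathbf 1_S$.

The class in [1, Theorem 4] is formally defined through the support of $M$ alone. Its proof constructs a matrix with diagonal $\mathbf 1_S$, which is what allows the objective to collect the whole signal on $S$. All our comparisons with that theorem refer to this form.

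**Lemma 1.** *Let $a\in S$ and $\gamma>0$. If $S$ is feasible for $(a,\gamma)$, then $\gamma\le\gamma(H,a)$. If $\gamma\le\gamma(H,a)/2$, then $S$ is feasible.*

It therefore suffices to study anchored eigenvalues.

**One Anchor:** For edge weights $c_e>0$ and a positive probability vector $p$, write
$$\mathcal E(f)=\sum_{uv}c_{uv}(f_u-f_v)^2,\qquad p(f)=\sum_vp_vf_v,\qquad \lambda=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_p(f)}.$$

**Theorem 2.** *Let $H$ be connected and $\mathsf K_h$-minor-free. For all edge weights and all $p$, there is a node $a$ such that*
$$(f_a-p(f))^2\le\frac{C\Lambda_h\log K}{\lambda}\,\mathcal E(f)\quad\text{for every }f.\tag{2}$$
*For the unweighted graph,*
$$\frac{\lambda_2}{C\Lambda_h\log(2+K^2\lambda_2)}\le\max_a\gamma(H,a)\le\lambda_2.\tag{3}$$

*Proof Sketch.* The spectral gap yields a random path of low energy with independent endpoints. Two independent copies must meet with probability $\Omega(h^{-2})$, or they could be used to build a $\mathsf K_h$ minor. The Green operator weighted by the law of the meeting point has $j$-th eigenvalue $O(\log^2h/(\lambda j))$. Its trace is therefore logarithmic, and so some diagonal entry is small.

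The anchor in (3) can be taken to minimize the diagonal of $(L+\lambda_2I)^{-1}$. For a reversible chain with stationary law $p$ and transition matrix $P$, take $c_{uv}=p_uP_{uv}$. The supremum of $(f_a-p(f))^2/\mathcal E(f)$ is then the mean hitting time of $a$ from stationarity [15], and $1/\lambda$ is the relaxation time. This gives the statement about Markov chains in the introduction.

**Several Anchors:** The next theorem is a converse to (1) for every eigenvalue. For a matrix $T$, let $T_Z$ be the result of deleting the rows and columns in $Z$. The graph of $T$ joins $u\ne v$ when $T_{uv}\ne0$.

**Theorem 3.** *Let $T$ be a real symmetric $K\times K$ matrix with nonpositive off-diagonal entries, a $\mathsf K_h$-minor-free graph, and eigenvalues $\lambda_1\le\dots\le\lambda_K$. For $1\le k<K$ and $0<\varepsilon\le1/2$, there is a set $Z$ with*
$$|Z|\le C\Lambda_h\,k\log K\,\log(1/\varepsilon),\qquad T_Z\succeq\big(\lambda_{k+1}-\varepsilon(\lambda_{k+1}-\lambda_1)\big)I.$$
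*In particular, for $T=L$ we have $\gamma(H,Z)\ge(1-\varepsilon)\lambda_{k+1}$.*

The proof selects $Z$ greedily. For a planar graph it gives $O(\log K)$ anchors with $\gamma(H,Z)\ge\lambda_2/2$, although a balanced separator may need order $\sqrt K$ nodes.

## 4 Analysis

We now show that these guarantees cannot be improved, beyond constants and the factors identified below. Each comparison has two steps:

1. *Lower Bound:* Theorems 2 and 3, or a direct estimate, bound the anchored eigenvalue from below throughout a class.
2. *Upper Bound:* An example from Section 5 has a slowly varying function that vanishes at the anchors.

**Lattices:** Up to constants, the next theorem covers all conductances that a connected $K$-node subgraph of $\mathbb Z^2$ can have.

**Theorem 4.** *There are $C_0,c_0>0$ such that the following hold for $C_0/K\le\Phi\le c_0/\sqrt K$, with $H$ ranging over $\mathcal C(K,\Phi)$.*

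*(a) In $\mathbb Z^2$, $\ \min_H\max_a\gamma(H,a)=\Theta(\Phi^2/\log(K\Phi))$.*

*(b) In $\mathbb Z^2$, $\ \min_H\min_a\gamma(H,a)=\Theta(\Phi/K)$.*

*(c) In $\mathbb Z^2\times\{0,1,2\}$, $\ \min_H\max_a\gamma(H,a)=\Theta(\Phi/K)$.*

Part (a) has the order obtained for rectangles in [1, Lemma 8]. A search over anchors can thus use that order for all shapes, and no larger one. Part (b) shows that the value in [1, Theorem 4] does not ensure feasibility at a prescribed anchor once $K\Phi\gg\log(1/\Phi)$. Part (c) also rules out extending (a) to $\mathbb Z^d$ for $d\ge3$.

**Minor-Free Graphs:**

**Theorem 5.** *For every $h\ge5$ and $k\ge1$, there are connected $\mathsf K_h$-minor-free graphs of maximum degree four, with arbitrarily large $K$, such that*
$$\gamma(H,Z)\le\frac{C|Z|}{h^2k\log K}\,\lambda_{k+1}\qquad\text{whenever }1\le|Z|\le h^2k\log K.$$

Hence Theorem 2, and Theorem 3 for fixed $\varepsilon$, are optimal up to constants on planar graphs. For general $h$ a factor $\log^2h$ remains. We do not show that the factor $\log(1/\varepsilon)$ is necessary.

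**Theorem 6.** *Let $\mathcal F$ be a minor-closed family containing a graph with an edge. Let $r(K)$ be the largest value of $\lambda_2/\max_a\gamma(H,a)$ over its connected members with between $2$ and $K$ nodes. With constants depending on $\mathcal F$,*
$$r(K)=\begin{cases}\Theta(1)&\text{if }\mathcal F\text{ omits a planar graph},\\ \Theta(\log K)&\text{if }\mathcal F\text{ contains all planar graphs but not all graphs},\\ \Theta(K)&\text{if }\mathcal F\text{ contains all graphs}.\end{cases}$$

## 5 Examples

Fix integers $w_0\le w\le\ell$, where $w_0$ is a large constant. We use the standard fact that, for every large $w$, there is a simple 3-regular bipartite graph with $w$ nodes per side and internal conductance $\Omega(1)$; see [16]. We call it an expander.

**Mesh:** Let $s=\lceil\ell/w\rceil$. Take the integer points of $[0,(w-1)s]^2$ with at least one coordinate divisible by $s$. They induce a $w\times w$ grid with each edge replaced by a path of length $s$.

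**Mesh with a Tail:** Add the nodes $(-1,0),\dots,(-\ell,0)$ to the mesh.

**Crossbar:** Take an expander with both sides indexed by $0,\dots,w-1$. Give the three edges at left node $i$ the distinct labels $y_e\in\{6i,6i+2,6i+4\}$. Likewise give those at right node $j$ the labels $x_e\in\{6j,6j+2,6j+4\}$. Represent $i$ and $j$ by the lattice segments
$$\{-\ell\}\times[6i,6i+4]\times\{0\},\qquad[6j,6j+4]\times\{-\ell\}\times\{2\},$$
and represent $e$ by
$$\big([-\ell,x_e]\times\{y_e\}\times\{0\}\big)\ \cup\ \{(x_e,y_e,1)\}\ \cup\ \big(\{x_e\}\times[-\ell,y_e]\times\{2\}\big).$$
Parallel wires are at least two apart, and layers $0$ and $2$ are joined only through the points $(x_e,y_e,1)$. The union therefore induces a subdivision of the expander, with branch nodes at the midpoints of the segments representing $i$ and $j$. Each edge becomes a path of length between $2\ell$ and $20\ell$.

**Glued Grids:** Let $3\mid w$. For large $h$, let $J$ be an expander on $n$ nodes, where $n$ is the largest even integer with $3n/2<(h-3)(h-4)/12$. For the remaining $h$, let $J$ be a single node. In both cases $n=\Theta(h^2)$.

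Replace each node of $J$ by a $w\times w$ grid. For each edge of $J$, choose an unused side in each of its two grids. Join the middle thirds of these sides by $w/3$ matching edges drawn in parallel along one handle. Call the result a *block*. Its genus is at most $3n/2$, and it is planar if $n=1$. Euler's formula shows that $\mathsf K_h$ has genus at least $(h-3)(h-4)/12$, so a block is $\mathsf K_h$-minor-free.

Finally, chain $k$ blocks by single edges between middle thirds of unused sides. These bridges create no $\mathsf K_h$ minor. The graph has $K=knw^2$ nodes and maximum degree four.

## Appendix: Proofs of Theorems

Write $[x]_0^1=\min(1,\max(0,x))$. Paths are simple and directed, and may consist of one node. A random path has *congestion* $\theta_e=\mathbb P(e\text{ is used})$ and *energy* $\sum_e\theta_e^2/c_e$. We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, and the following two results.

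*Padded decomposition* [11, Theorem 2]. There is $\beta=O(\log h)$, with $\beta\ge1$, for which the following holds. Given a $\mathsf K_h$-minor-free graph with nonnegative edge lengths and a number $\delta>0$, there is a random partition of the nodes into sets of diameter at most $\delta$ in the shortest-path metric. Each node is *padded* with probability at least $1/2$, meaning that its ball of radius $\delta/\beta$ lies in its own part. (Edges of length zero are contracted first.)

*Local lemma* [17]. Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $d$ others. If $\mathrm e\,q(d+1)\le1$, then with positive probability none occurs.

**Proof of Lemma 1:** A feasible $M$ vanishes outside $S\times S$ and has $M_{av}=1$ for $v\in S$. Hence $L\succeq L(A\circ M)\succeq\gamma L(M)\succeq\gamma L_a$.

Conversely, let $M$ equal one on the diagonal of $S$, on the edges of $H$ and on the star, and zero elsewhere. Then $L(A\circ M)=L$. The test function $\mathbf 1_{S\setminus\{a\}}$ gives $\gamma(H,a)\le1$, so $L(M)\preceq L+L_a\preceq 2L/\gamma(H,a)$. ∎

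Theorems 2 and 3 rest on four lemmas.

**Lemma 7.** *Let $H$ be connected, edge-weighted and $\mathsf K_h$-minor-free. Let $p$ be a probability vector, possibly with zero entries, and let $b>0$. At least one of the following holds.*

*(i) Some $\chi:S\to[0,1]$ has $\mathcal E(\chi)\le b$, and both $\{\chi=0\}$ and $\{\chi=1\}$ have $p$-mass at least $1/4$.*

*(ii) Some random path has energy at most $36\beta^2/b$ and independent endpoints with a common law $\sigma\le\frac43p$.*

*Proof.* Call $U\subseteq S$ large if $p(U)\ge3/4$, and let $p_U$ denote $p$ conditioned on $U$. Let $\mathcal P_U$ be the polytope of congestion vectors of random paths whose endpoints have law $p_U\otimes p_U$. Let $\theta^*$ minimize the energy over the convex hull $\mathcal P$ of these polytopes for large $U$. Denote the minimum by $W^*$.

Suppose $W^*\ge4\beta^2/b$. Give $e$ the length $l_e=\theta^*_e/(c_eW^*)$, so that $\sum_ec_el_e^2=1/W^*$. First-order optimality gives $\sum_el_e\theta_e\ge1$ for every $\theta\in\mathcal P$. Routing along shortest paths shows that every large set has diameter at least one.

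Apply the padded decomposition with $\delta=1/2$, and fix an outcome whose padded nodes have mass at least $1/2$. Every part has mass below $3/4$. Repeatedly merge two parts whose union has mass at most $3/4$. At least two parts remain. Three cannot remain, since their total mass would exceed $9/8$. We obtain $U_1,U_2$, each of mass at least $1/4$. One of them, say $U_1$, contains padded nodes of mass at least $1/4$. The function
$$\chi=\min\{1,\,2\beta\operatorname{dist}(\cdot,U_2)\}$$
is one on those nodes and zero on $U_2$. Also $\mathcal E(\chi)\le4\beta^2/W^*\le b$, which proves (i).

Suppose instead that $W^*<4\beta^2/b$. Write $\theta^*=\mathbb E\,\theta^U$ for a random large set $U$, with $\theta^U\in\mathcal P_U$. Draw independent copies $U,U'$. Given them, draw independent nodes $x\sim p_U$, $y\sim p_{U'}$ and $z\sim p_{U\cap U'}$. Follow the random path associated with $U$, conditioned on endpoints $(x,z)$, and then that associated with $U'$, conditioned on $(z,y)$. Erase loops.

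The endpoints $x,y$ are independent with law $\sigma=\mathbb E\,p_U\le\frac43p$. Since $p(U\cap U')\ge p(U)-\frac14\ge\frac23p(U)$, we have $p_{U\cap U'}\le\frac32p_U$, and likewise for $U'$. The congestion is therefore at most $3\theta^*$, and the energy is at most $9W^*$. ∎

**Lemma 8.** *In a $\mathsf K_h$-minor-free graph, a random path with independent, identically distributed endpoints meets an independent copy with probability greater than $1/(123h^2)$.*

*Proof.* Replace each node of $\mathsf K_h$ by a path with $h-1$ nodes, one for each incident edge. The resulting graph $J_0$ has a $\mathsf K_h$ minor, maximum degree three, and at most $3h^2/2$ edges. Replace every edge of $J_0$ by a path of three edges to obtain $J$, and orient $J$ arbitrarily.

Assign the nodes of $J$ independent samples from the endpoint law. Using independent extra randomness, assign each edge a path from the conditional law given its endpoints. For two edges with no common endpoint, consider the event that their paths meet. Its probability is the meeting probability $q$ in the statement.

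At most ten edges of $J$ touch a given pair of edges. Thus each event shares random variables with at most $10|E(J)|\le45h^2$ events, itself included. If $q\le1/(123h^2)$, the local lemma gives an outcome in which none occurs, because $45\mathrm e<123$.

In this outcome, for $v\in V(J_0)$, let $B_v$ be the union of the paths assigned to the edges of $J$ at $v$. These sets are connected and pairwise disjoint. For $uv\in E(J_0)$, the path assigned to its middle edge joins $B_u$ to $B_v$. It avoids all other sets $B_x$ and all other middle paths, and it contains a subpath from $B_u$ to $B_v$ whose interior avoids both. Hence $J_0$ is a minor, a contradiction. ∎

Given an edge-weighted graph and node masses $m_v>0$, define the positive definite matrix $Q$ by
$$\mathcal Q(g)=g^\top Qg=\mathcal E(g)+\sum_vm_vg_v^2.\tag{4}$$
For a vector $\alpha\ge0$, let $D=\operatorname{diag}(\alpha)$, and let $\tau_1\ge\tau_2\ge\cdots\ge0$ be the eigenvalues of $D^{1/2}Q^{-1}D^{1/2}$. The next lemma makes no assumption about minors.

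**Lemma 9.** *Let $\Gamma$ be a random path with congestion $\theta$ and starting law $\sigma$, and put*
$$W=\sum_e\frac{\theta_e^2}{c_e}+\sum_v\frac{\sigma_v^2}{m_v}.$$
*Let $\Gamma'$ be an independent copy. Let $\alpha_v$ be the probability that the paths meet and that $v$ is the first node of $\Gamma$ lying on $\Gamma'$. Then $\tau_j\le8W/j$ for every $j$.*

*Proof.* Add a node $o$, joined to each $v$ by an edge of weight $m_v$, and prepend $o$ to both paths. In this proof edges and boundaries refer to the enlarged graph, so that $W=\sum_e\theta_e^2/c_e$.

If the meeting point lies in $B\subseteq S$, both paths cross $\partial B$. Independence gives
$$\alpha(B)\le\Big(\sum_{e\in\partial B}\theta_e\Big)^2.\tag{5}$$

Fix $s>0$ and let $R=(Q+sD)^{-1}$, which is entrywise nonnegative. For $a\in S$, set $g_v=R_{va}$ and $g_o=0$. For $t>0$ let $B_t=\{g>t\}$. Since $Qg=\mathbf 1_{\{a\}}-sDg$,
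$$\sum_{uv\in\partial B_t}c_{uv}|g_u-g_v|=\sum_{v\in B_t}(Qg)_v\le1.$$
By (5) and Cauchy–Schwarz,
$$\alpha(B_t)\le\sum_{uv\in\partial B_t}\frac{\theta_{uv}^2}{c_{uv}|g_u-g_v|}.$$
Multiply by $2t$ and integrate over $t>0$. The integral of $2t$ over the levels that cut $uv$ is $|g_u^2-g_v^2|$. With the convention $R_{oa}=0$, we obtain
$$\sum_v\alpha_vR_{va}^2\le\sum_{uv}\frac{\theta_{uv}^2}{c_{uv}}(R_{ua}+R_{va}).\tag{6}$$

Since $Q\mathbf 1=m$, we have $\mathbf 1=Rm+sR\alpha$. Hence $\sum_a\alpha_aR_{ua}\le1/s$ for every $u$. Multiplying (6) by $\alpha_a$ and summing gives
$$\sum_{a,v}\alpha_a\alpha_vR_{va}^2\le\frac{2W}{s}.$$
The left side is the squared Frobenius norm of $D^{1/2}RD^{1/2}$. By the identity $Q^{-1}-R=sQ^{-1}DR$, that matrix has eigenvalues $\tau_i/(1+s\tau_i)$. If $\tau_j>0$, choose $s=1/\tau_j$. The first $j$ eigenvalues are then at least $\tau_j/2$, so $j\tau_j^2/4\le2W\tau_j$. ∎

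Set $\Xi=40000\,h^2\beta^2(1+\log K)=O(\Lambda_h\log K)$.

**Lemma 10.** *Let $Q$ be as in (4), on a connected $\mathsf K_h$-minor-free graph with at most $K$ nodes. Let $B$ be a set of nodes with $m(B)\ge b>0$. At least one of the following holds.*

*(i) Some $[0,1]$-valued $\chi$ has $\mathcal E(\chi)\le b$, and both $B\cap\{\chi=0\}$ and $B\cap\{\chi=1\}$ have mass at least $m(B)/4$.*

*(ii) Some $\alpha\ge0$ with total mass at most one satisfies*
$$\tau_j\le\frac{304\beta^2}{bj}\ \text{ for all }j,\qquad\min_a(Q^{-1})_{aa}\le123h^2\sum_j\tau_j<\frac{\Xi}{b}.$$

*Proof.* Apply Lemma 7 with $p=m\mathbf 1_B/m(B)$. Its first case is (i). In its second case $\sum_v\sigma_v^2/m_v\le4/(3b)$, so Lemma 9 applies with $W\le38\beta^2/b$. Now $\sum_a\alpha_a(Q^{-1})_{aa}=\sum_j\tau_j$, and $\sum_a\alpha_a>1/(123h^2)$ by Lemma 8. Finally, $\sum_{j\le K}1/j\le1+\log K$ and $123\cdot304<40000$. ∎

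**Proof of Theorem 2:** Apply Lemma 10 with $m=\lambda p$, $B=S$ and $b=\lambda/9$. Case (i) would give $\operatorname{Var}_p(\chi)\ge1/8$, and hence $\mathcal E(\chi)\ge\lambda/8>b$. So case (ii) holds.

Let $a$ minimize $(Q^{-1})_{aa}$. Cauchy–Schwarz gives
$$(f_a-p(f))^2\le(Q^{-1})_{aa}\,\mathcal Q(f-p(f))\le2(Q^{-1})_{aa}\,\mathcal E(f).\tag{7}$$
Since $(Q^{-1})_{aa}<9\Xi/\lambda$, this proves (2).

For (3), take $c_e=p_v=1/K$, so that $\lambda=\lambda_2$. The identity $\sum_vp_v(f_v-f_a)^2=\operatorname{Var}_p(f)+(f_a-p(f))^2$ and (7) give
$$1/\gamma(H,a)\le1/\lambda+2(Q^{-1})_{aa}.\tag{8}$$
It remains to improve the estimate of $\sum_j\tau_j$.

Fix a rooted spanning tree and an integer $i\ge1$. For any nonnegative node weights of total at most one, deleting fewer than $i$ nodes leaves components of weight at most $1/i$. To see this, repeatedly delete a lowest node whose remaining subtree has weight above $1/i$, and set that subtree aside. Do this for $\alpha$ and for $p$, and delete one further node if necessary. We obtain a nonempty set $Y$ with $|Y|\le2i$ such that every remaining tree component $U$ has $\alpha(U)\le1/i$ and $|U|\le K/i$.

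Let $f$ vanish on $Y$, and let $\mathcal E_U$ be the part of $\mathcal E$ on tree edges touching $U$. Each $v\in U$ is joined to $Y$ by at most $K/i$ of these edges, so $f_v^2\le(K^2/i)\mathcal E_U(f)$. The edge sets of different components are disjoint. Therefore
$$f^\top Df\le(K^2/i^2)\,\mathcal Q(f).$$
The $\tau_j$ are also the eigenvalues of $Q^{-1/2}DQ^{-1/2}$, so Courant–Fischer gives $\tau_{2i+1}\le K^2/i^2$. Consequently $\tau_j\le16K^2/j^2$ for $j\ge3$.

Use the bound of Lemma 10 up to $j_0=\lceil2+K^2\lambda\rceil$, and this bound beyond it. Then
$$\sum_j\tau_j\le\frac{C\beta^2(1+\log j_0)}{\lambda}+\frac{16K^2}{j_0}=O\!\left(\frac{\beta^2\log(2+K^2\lambda)}{\lambda}\right).$$
Together with Lemma 10(ii) and (8), this proves the lower bound in (3). The upper bound is (1). ∎

**Proof of Theorem 3:** It suffices to prove the following for matrices of the stated type and of order at most $K$.

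> If $T\succeq I$ and $T$ has at most $k$ eigenvalues below $160$, then $T_Z\succeq2I$ for some $Z$ with $|Z|=O(k\Xi)$.

Indeed, by interlacing, every principal submatrix of the original matrix has at most $k$ eigenvalues below $\lambda_{k+1}$. After an affine rescaling, the assertion raises any lower bound $\nu<\lambda_{k+1}$ on its spectrum to $\nu+(\lambda_{k+1}-\nu)/159$. Starting from $\nu=\lambda_1$, we need $\lceil159\log(1/\varepsilon)\rceil$ rounds. There is nothing more to prove if $\lambda_1=\lambda_{k+1}$ or if all indices have been deleted.

*Step 1: Greedy selection.* Let $P$ be the spectral projection of $T$ for eigenvalues below $160$. Put $\rho_v=(P_{vv}+1/K)^{1/2}$, so that $\|\rho\|^2\le2k$. Column $v$ of $P$ has norm at most $\rho_v$. Hence, for every $f$,
$$\|f\|^2\le\frac{f^\top Tf}{160}+\|Pf\|^2\le\frac{f^\top Tf}{160}+\Big(\sum_v\rho_v|f_v|\Big)^2.\tag{9}$$
Define
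$$\Psi(Z)=\max\{2\rho^\top f-f^\top Tf:\ f|_Z=0\}\in[0,2k].$$
On the remaining indices the maximizer is $\psi=T_Z^{-1}\rho>0$. Completing the square shows that adding $a$ to $Z$ decreases $\Psi$ by $\psi_a^2/(T_Z^{-1})_{aa}$.

Set $b=1/(160\cdot6400)$. Starting with $Z=\emptyset$, add a node whenever it decreases $\Psi$ by more than $b/\Xi$. This stops with $|Z|\le2k\Xi/b$. We show that the final matrix satisfies $T_Z\succeq2I$.

*Step 2: Change of variables.* The matrix $T_Z$ is block diagonal over the components of its graph, so we work in one component. There put $Q=\operatorname{diag}(\psi)T_Z\operatorname{diag}(\psi)$. This has the form (4), with
$$c_{uv}=-T_{uv}\psi_u\psi_v,\qquad m_v=\psi_v\rho_v.$$
The stopping rule says that $(Q^{-1})_{aa}\ge\Xi/b$ for all $a$. Thus case (i) of Lemma 10 holds for every $B$ with $m(B)\ge b$.

If $g$ vanishes off $B$, then (9) and Cauchy–Schwarz give $\|\psi g\|^2\le(\frac1{160}+m(B))\mathcal Q(g)$, where $\psi g$ is the entrywise product. In particular,
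$$80\|\psi g\|^2\le\mathcal Q(g)\qquad\text{if }m(B)\le6400b.\tag{10}$$

*Step 3: Recursive splitting.* Let $g$ take values in $[0,1]$ and vanish off $B$, and write $\mu=m(B)$. We claim that
$$80\|\psi g\|^2\le\mathcal Q(g)+\mu-40\sqrt{b\mu}\qquad\text{if }\mu\ge1600b.\tag{11}$$
We use induction on $|B|$. For $\mu\le6400b$ the claim follows from (10).

Otherwise take $\chi$ from Lemma 10(i), and let $N=\lceil\sqrt{\mu/b}\rceil$. For $0\le j<N$ define $\xi_j=\frac\pi2[N\chi-j]_0^1$. The increments of these functions along any edge have a common sign, so $\sum_j\mathcal E(\xi_j)\le\frac{\pi^2}4N^2b$. The sets $\{0<\xi_j<\pi/2\}$ are disjoint. Hence for some $\xi=\xi_j$, the sets $B_1=B\cap\{\xi<\pi/2\}$ and $B_2=B\cap\{\xi>0\}$ satisfy
$$\mathcal E(\xi)+m(B_1\cap B_2)\le\tfrac52Nb+\mu/N\le6\sqrt{b\mu}.$$
Their masses $\mu_1,\mu_2$ lie in $[\mu/4,3\mu/4]$, so the induction hypothesis applies to both. Moreover,
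$$\sqrt{\mu_1}+\sqrt{\mu_2}\ge\frac{\mu_1+\mu_2}{\sqrt{3\mu/4}}\ge1.15\sqrt\mu.$$

The functions $g_1=g\cos\xi$ and $g_2=g\sin\xi$ vanish off $B_1$ and $B_2$ respectively, and $g_1^2+g_2^2=g^2$. On an edge $uv$ their squared increments sum to
$$(g_u-g_v)^2+2g_ug_v\big(1-\cos(\xi_u-\xi_v)\big)\le(g_u-g_v)^2+(\xi_u-\xi_v)^2.$$
Adding (11) for $g_1$ and $g_2$ therefore gives
$$80\|\psi g\|^2\le\mathcal Q(g)+\mathcal E(\xi)+\mu+m(B_1\cap B_2)-46\sqrt{b\mu},$$
which proves the claim. By (10) and (11), every $[0,1]$-valued $g$ satisfies
$$80\|\psi g\|^2\le\mathcal Q(g)+m(\{g>0\}).\tag{12}$$

*Step 4: Truncation.* Let $g\ge0$, and now set $g_j=[2^{-j}g-1]_0^1$ for $j\in\mathbb Z$. Then $\sum_j2^jg_j=g$, and each $g_j$ is a nondecreasing function of $g$. It follows that $\sum_j4^j\mathcal Q(g_j)\le\mathcal Q(g)$. Pointwise,
$$g^2\le16\sum_j4^jg_j^2,\qquad\sum_j4^j\mathbf 1_{\{g>2^j\}}\le\tfrac43g^2.$$
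Summing (12) with weights $4^j$ gives $80\|\psi g\|^2\le16\cdot\frac73\,\mathcal Q(g)\le40\,\mathcal Q(g)$. The same holds for signed $g$, since $\mathcal Q(|g|)\le\mathcal Q(g)$. As $\psi>0$, this is $T_Z\succeq2I$. ∎

**Proof of Theorem 4:**

*Lower bounds.* All degrees are at most six, so $\lambda_2\ge\Phi^2/12$. The function $x/\log(2+K^2x)$ is increasing in $x$ and decreasing in $K$. Thus (3) gives the lower bound in (a).

The lower bounds in (b) and (c) follow from [5]; we include a direct proof. Let $r=\lceil1/\Phi\rceil$, and suppose $f_a=0$ and $f^\top Lf=1$. If $H$ has fewer than $r$ nodes, then $f_v^2\le r$ everywhere and $\|f\|^2\le Kr$. Otherwise choose a connected set of $r$ nodes containing $a$. With $\bar f$ the mean of $f$, one of these nodes satisfies $(f_v-\bar f)^2\le1/(r\lambda_2)$, and it also satisfies $f_v^2\le r$. Hence
$$\|f\|^2\le\frac1{\lambda_2}+K\bar f^{\,2}\le\frac1{\lambda_2}+2K\Big(r+\frac1{r\lambda_2}\Big)=O(K/\Phi).$$

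*Conductance of the examples.* Let $J$ have maximum degree at most four, and form $H$ by replacing its edges with paths of length at most $s$. We claim that $\phi(H)\ge\phi(J)/(8s)$.

Take a cut of $H$ with $t$ edges. Let $U$ be a side for which $U_0=U\cap V(J)$ contains at most half of $V(J)$. Then $|U_0|\le t/\phi(J)$. Every replacement path meeting $U$ has an endpoint in $U_0$ or contains a cut edge. Since $\phi(J)\le4$, we get $|U|\le s(4|U_0|+t)\le8st/\phi(J)$, as claimed.

The $w\times w$ grid has conductance at least $2/w$. Indeed, routing each ordered pair along a row and then a column uses each edge at most $w^3/2$ times. So the mesh has conductance at least $1/(8\ell)$, and the crossbar has conductance $\Omega(1/\ell)$. A cut of the mesh with a tail that has $t\ge1$ edges has a side with at most $8\ell t+\ell$ nodes, so that graph has conductance at least $1/(9\ell)$.

All three examples thus have between $w\ell$ and $C_1w\ell$ nodes and conductance at least $c_1/\ell$, for constants $C_1,c_1>0$. Choose $\ell=\lfloor c_1/\Phi\rfloor$ and $w=\lfloor K/(C_1\ell)\rfloor$. For large $C_0$ and small $c_0$ we have $w_0\le w\le\ell$, with $\ell=\Theta(1/\Phi)$ and $w=\Theta(K\Phi)$. The examples belong to $\mathcal C(K,\Phi)$.

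*Upper bound in (a).* For any anchor $a$ in the mesh, let $f_a=0$ and
$$f_v=\left[\frac{\log(\|v-a\|_\infty/s)}{\log\sqrt w}\right]_0^1\qquad(v\ne a).$$
A box of radius $r\ge s$ contains $O(r^2/s)$ mesh nodes. Thus $f=1$ on all but $O(ws)$ of at least $w^2s$ nodes. For each dyadic multiple $r$ of $s$ up to $s\sqrt w$, there are $O(r^2/s)$ edges at distance between $r$ and $2r$, and each has increment $O(1/(r\log w))$. Summing gives $f^\top Lf=O(1/(s\log w))$. Therefore $\gamma(H,a)=O(1/(\ell^2\log w))$.

*Upper bound in (b).* Anchor the mesh with a tail at $(-\ell,0)$. Let $f$ rise linearly along the tail and equal one on the mesh. Then $f^\top Lf=1/\ell$ and $\|f\|^2\ge w\ell$, so $\gamma(H,a)\le1/(w\ell^2)=O(\Phi/K)$.

*Upper bound in (c).* For any anchor in the crossbar, let $f=\min(1,\operatorname{dist}_H(a,\cdot)/\ell)$. At most one branch node is at distance less than $\ell$ from $a$. So $f$ differs from one only on at most three replacement paths. This gives $f^\top Lf\le60/\ell$ and $\|f\|^2=\Omega(w\ell)$, whence $\gamma(H,a)=O(\Phi/K)$. ∎

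**Proof of Theorem 5:** Take the glued grids, with $w$ large in terms of $h$ and $k$.

We first bound the algebraic connectivity of one block. Let $\bar f_i$ and $\mathcal E_i$ be the mean and energy of $f$ on grid $i$. The Poincaré inequality for the grid bounds the sum of $(f_v-\bar f_i)^2$ over that grid by $w^2\mathcal E_i$.

For a node $u$ on a chosen side, let $I_u$ be the grid line through $u$ perpendicular to that side, and let $\mathcal E_{I_u}$ be its energy. Then
$$(f_u-\bar f_i)^2\le2w\,\mathcal E_{I_u}+\frac2w\sum_{v\in I_u}(f_v-\bar f_i)^2.$$
The sum over that side is at most $4w\mathcal E_i$. If $\mathcal E_{ij}$ is the energy on the matching between grids $i$ and $j$, it follows that
$$\tfrac w3(\bar f_i-\bar f_j)^2\le3\,(4w\mathcal E_i+4w\mathcal E_j+\mathcal E_{ij}).$$
Sum over the edges of $J$ and use its spectral gap. With $\bar f$ the mean on the block, we obtain $\sum_i(\bar f_i-\bar f)^2=O(f^\top Lf)$; this is trivial when $J$ is a single node. Adding the variances within the grids gives $\sum_v(f_v-\bar f)^2=O(w^2)f^\top Lf$.

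A disjoint union of $k$ blocks thus has $(k+1)$-st eigenvalue $\Omega(w^{-2})$. Adding bridges cannot decrease it, so $\lambda_{k+1}=\Omega(w^{-2})$.

Distinct matchings, including the bridges, are at distance at least $2w/3$ from each other. A ball of radius $1\le r\le w/4$ therefore lies in at most two grids joined by one matching. These form a subgraph of $\mathbb Z^2$, so the ball has $O(r^2)$ nodes.

Given $Z$, set $f=0$ on $Z$ and $f=[\log\operatorname{dist}_H(\cdot,Z)/\log\sqrt w]_0^1$ elsewhere. The dyadic calculation in the proof of Theorem 4(a) gives $f^\top Lf=O(|Z|/\log w)$. Also $f=1$ outside $O(|Z|w)$ nodes, which is at most $K/2$ when $|Z|\le h^2k\log K$ and $w$ is large. Hence
$$\gamma(H,Z)=O\!\left(\frac{|Z|}{knw^2\log w}\right)=O\!\left(\frac{|Z|\,\lambda_{k+1}}{h^2k\log K}\right),$$
because $n=\Theta(h^2)$ and $\log K\le3\log w$ for $w\ge kn$. ∎

**Proof of Theorem 6:** We always have $r(K)\ge1$, by (1). The middle case follows from Theorem 2 and from the proof of Theorem 5 for a single square grid.

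Suppose that deleting a nonempty set $Y$ leaves components with at most $K/2$ nodes. Use the normalization $c_e=p_v=1/K$ and $m=\lambda p$, where $\lambda=\lambda_2$. A function $f$ supported on one component has $\operatorname{Var}_p(f)\ge p(f^2)/2$. Summing over components gives $\mathcal E(f)\ge\frac\lambda2p(f^2)$ whenever $f|_Y=0$.

For $a\in Y$, let $u^a$ minimize $\mathcal Q$ subject to $u^a_a=1$. It takes values in $[0,1]$, and $\mathcal Q(u^a)=1/(Q^{-1})_{aa}$. The pointwise maximum $u=\max_{a\in Y}u^a$ equals one on $Y$, so
$$\sum_{a\in Y}\frac1{(Q^{-1})_{aa}}\ge\mathcal Q(u)\ge\frac\lambda2\,p\big((1-u)^2\big)+\lambda\,p(u^2)\ge\frac\lambda3.$$
Inequality (8) holds at every node. Hence some $a\in Y$ satisfies $\lambda/\gamma(H,a)\le1+6|Y|$.

A minor-closed family that omits a planar graph has bounded treewidth [18], and a graph of treewidth $t$ has such a set $Y$ with at most $t+1$ nodes. This proves the first case. For arbitrary graphs, $Y=S$ gives $r(K)\le1+6K$. The complete graph has $\lambda_2=K$ and $\gamma(H,a)=1$, which proves the last case. ∎
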